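\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\Sr}{\mathcal S}
\newcommand{\Fr}{\mathcal F}
\newcommand{\Er}{\mathcal E}
\newcommand{\Ar}{\mathcal A}
\newcommand{\Nr}{\mathcal N}
\newcommand{\Br}{\mathcal B}
\newcommand{\Z}{\mathsf Z}
\newcommand{\D}{\mathrm D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\hth}{\hat\theta}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }

\title{A Sharp Mixing Condition for the Convergence of the\\ Mini-batch MCMC-SAEM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
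\maketitle

\begin{abstract}
The convergence theorem of Kuhn, Matias and Rebafka for the mini-batch MCMC-SAEM algorithm requires a geometrically ergodic sampler. We show that a weak Poincar\'e inequality corresponding to the mixing rate $\exp(-c\sqrt k)$ is enough, for all nonincreasing Robbins--Monro step sizes and without any drift function. The exponent $1/2$ cannot be lowered. For each slower stretched exponential rate we find the exact order of step sizes that guarantees convergence, and we build a model in which, at the critical order, the estimates oscillate forever with positive probability. We also prove that the averaged estimates are asymptotically normal. For Gaussian proposals, the variance inflation $(2-\alpha)/\alpha$ conjectured for the mini-batch proportion $\alpha<1$ turns out to be a strict upper bound.
\end{abstract}

\section{Introduction}

When the E-step of the EM algorithm \citep{DLR} is intractable, it is often replaced by one transition of a Markov chain followed by a stochastic approximation update. This gives the MCMC-SAEM algorithm \citep{DLM,KL}. For large datasets, \citet{KMR} refresh only a proportion $\alpha$ of the latent components per iteration. Their main theorem states that, for a slightly modified kernel and with truncation on random boundaries, the estimates approach the critical points of the likelihood. It builds on \citet{AMP} and on a tail condition of \citet{FMRR}, which makes the sampler geometrically ergodic and excludes, for instance, Laplace tails. The closest general results also rely on a drift function shared by all parameters in a compact set. The drift is geometric in \citet{FMSV} and subgeometric in \citet{DDA}. Such a function controls the chain while the parameter moves, so it contains more information than a mixing rate. This leaves open how fast the sampler itself has to mix.

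We answer this question on the scale of rates $\exp(-ck^\kappa)$, which we express by weak Poincar\'e inequalities \citep{RW,ALPW}. If $\kappa\ge1/2$, the algorithm converges for all nonincreasing Robbins--Monro step sizes. If $\kappa<1/2$, it converges when $\gamma_k=o(k^{\kappa-1})$, and it can fail when $\gamma_k=k^{\kappa-1}$. The result applies to the kernel that is actually implemented, and it does without the higher order differentiability assumed by \citet{KMR}. In place of a drift function, the proof controls the joint density of the latent variable and of a slightly perturbed sufficient statistic. The same estimates yield a central limit theorem, with which we settle the conjecture of \citet{KMR} on the limiting covariance for the averaged estimates.

\section{Latent variable model and algorithm}

We first recall the framework of \citet{KMR}. We then describe their algorithm, allowing a general rule for choosing the mini-batch.

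\subsection{Model and assumptions}

The observations are fixed and the latent variable is $z\in\R^n$. For $\theta$ in an open set $\Theta\subset\R^d$, the complete likelihood is
\[
f(z;\theta)=e^{L(S(z);\theta)}\chi(z),\qquad L(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle .
\]
The posterior density $\pi(\cdot;\theta)$ is carried by $\Z=\{\chi>0\}$. The following standard conditions are in force throughout.

\begin{description}
\item[(M1)] $S$ is continuous and integrable under each posterior. The convex hull of its range lies in an open set $\Sr\subset\R^m$.
\item[(M2)] $\psi$ and $\phi$ are of class $C^2$.
\item[(M3)] $\theta\mapsto\int S(z)\pi(z;\theta)\,dz$ is of class $C^1$.
\item[(M4)] $\ell(\theta)=\log\int f(z;\theta)\,dz$ is of class $C^1$, and one may differentiate under the integral sign.
\item[(M5)] $L(s;\cdot)$ attains its maximum at $\hth(s)$, where $\hth:\Sr\to\Theta$ is of class $C^1$.
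\end{description}

We index everything by $s\in\Sr$, and write $f_s=f(\cdot;\hth(s))$, $\pi_s=\pi(\cdot;\hth(s))$ and
\[
\eta(s)=\phi(\hth(s)),\qquad \mu(s)=\pi_s S,\qquad h(s)=\mu(s)-s,\qquad w(s)=-\ell(\hth(s)).
\]
The symbols $\langle\cdot,\cdot\rangle_s$, $\|\cdot\|_s$ and $\var_s$ refer to $L^2(\pi_s)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Mini-batch MCMC-SAEM algorithm}

\subsubsection{Simulation step}
Let $q_1,\dots,q_n$ be symmetric densities on $\R$. A \emph{move} of index $i$ from $z\in\Z$ proposes $z+x\be_i$, with $x\sim q_i$, and accepts it if an independent uniform variable is below $\pi_s(z+x\be_i)/\pi_s(z)$. Its kernel $\Pi_{i,s}$ is $\pi_s$-reversible.

Iteration $k$ draws a list of at most $n$ indices and performs the corresponding moves in turn, with $s=s_{k-1}$. This takes $z_{k-1}$ to $z_k$. The lists are i.i.d., and we only require that each index appears with positive probability. The resulting kernel is denoted by $P_s$.

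In the algorithm of \citet{KMR}, each of the indices $1,\dots,n$ is kept independently with probability $\alpha\in(0,1]$; they call this kernel $\Pi_\alpha$. Their theorem concerns a variant $\bar\Pi_\alpha$, in which the list is resampled with replacement from the indices that were kept. Both are covered here.

\subsubsection{Stochastic approximation and maximization steps}
These are
\begin{equation}\label{sa}
s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(z_k),\qquad \theta_k=\hth(s_k).
\end{equation}

\subsubsection{Initialization and truncation}
We use truncation on random boundaries in the form given by \citet{FMSV}, which omits the test on increments of \citet{AMP}. Let $\mathcal K_I\subset\operatorname{int}\mathcal K_{I+1}$, $I\ge0$, be compact sets with union $\Sr$. Run number $I$ starts from a fixed $s_0\in\mathcal K_0$ and from a fresh draw $z_0$ of a fixed law on $\Z$. It uses the step sizes $(\gamma_{I+k})_{k\ge1}$. If $s_k$ leaves $\mathcal K_I$, the run ends and run $I+1$ begins.

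\section{Convergence of the algorithm}

This section starts with two properties of a single iteration. The convergence theorem comes next, followed by the limit distribution.

\subsection{Properties of one iteration}

The first property is that the update \eqref{sa} can only increase the complete likelihood of the current latent variable.

\begin{lemma}\label{mono}
Let $0<\gamma\le1$. If $s$ and $s'=(1-\gamma)s+\gamma S(z)$ belong to $\Sr$, then $f_{s'}(z)\ge f_s(z)$.
\end{lemma}

\begin{proof}
The affine function $x\mapsto L(x;\hth(s'))-L(x;\hth(s))$ is nonpositive at $s$ and nonnegative at $s'$. Hence it is nonnegative at $S(z)$.
\end{proof}

The second property involves the Dirichlet form $\Er_s(g)=\sum_i\langle g,(\Id-\Pi_{i,s})g\rangle_s$, that is,
\begin{equation}\label{dir}
\Er_s(g)=\frac12\sum_{i=1}^n\iint \big(g(z+x\be_i)-g(z)\big)^2\min\{\pi_s(z),\pi_s(z+x\be_i)\}\,q_i(x)\,dx\,dz .
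\end{equation}
This form does not depend on the mini-batch rule. Comparisons between scans such as the next one are known, see \citet{CLM} and \citet{KJQ}. The positivity argument follows \citet{Bax} and \citet{RU}. We write $\hat q_i$ for the characteristic function of $q_i$.

\begin{lemma}\label{scan}
Let $Q$ be $P_s$ or its adjoint $P_s^*$. Then $\|g\|_s^2-\|Qg\|_s^2\ge c\,\Er_s(g)$, where $c$ does not depend on $s$ or $g$. If $\hat q_i\ge0$, the operator $\Pi_{i,s}$ is positive semidefinite. If $\hat q_i>0$, it is also injective.
\end{lemma}

\begin{proof}
We drop the subscript $s$. Put $g^u=g\1\{\pi>u\}$. Discarding the rejections, we get
\[
\langle g,\Pi_ig\rangle\ge\int_0^\infty\!\!\iint g^u(z)g^u(z+x\be_i)q_i(x)\,dx\,dz\,du,
\qquad \int_0^\infty\!\!\int g^u(z)^2\,dz\,du=\|g\|^2 .
\]
Plancherel's formula gives the last two claims, as well as $\Pi_i\ge(\inf\hat q_i)\Id$. Since $q_i$ is a density, $\inf\hat q_i>-1$. Thus $\Id-\Pi_i^2\ge c\Delta_i$, where $\Delta_i=\Id-\Pi_i$.

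For a list $(i_1,\dots,i_r)$, let $g_0=g$, $g_j=\Pi_{i_j}g_{j-1}$ and $a_j=\|\Delta_{i_j}^{1/2}g_{j-1}\|$. Then $\|g\|^2-\|g_r\|^2\ge c\sum_ja_j^2$ and $\|g_j-g_{j-1}\|\le\sqrt2a_j$. Hence
\[
\|\Delta_{i_j}^{1/2}g\|\le a_j+\sqrt2\,\|g-g_{j-1}\|\le2\sum_{l\le j}a_l\le C\big(\|g\|^2-\|g_r\|^2\big)^{1/2}.
\]
Now $Qg$ is the mean of $g_r$ over the random list, read in one direction or the other. We conclude by Jensen's inequality, since each index appears with positive probability.
\end{proof}

\subsection{Assumptions and convergence result}

In addition to (M1)--(M5), we use the following conditions, in which $\beta\ge0$.

\begin{description}
\item[(SAEM1)] $(\gamma_k)$ is a nonincreasing sequence in $(0,1]$, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.
\item[(C)] The set $\{s\in\Sr: w(s)\le M\}$ is compact for some $M>w(s_0)$.
\item[(T)] $\int|S(z)|^p\sup_{s\in K}\pi_s(z)\,dz<\infty$ for every $p\ge1$ and every compact $K\subset\Sr$.
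\item[(WP$_\beta$)] For every compact $K\subset\Sr$ there is $C$ such that, for $s\in K$, $t\ge1$ and bounded $g$,
\[
\var_s(g)\le Ct^\beta\,\Er_s(g)+Ce^{-t}\|g\|_\infty^2 .
\]
\end{description}

Condition (WP$_0$) is a spectral gap, and (WP$_\beta$) becomes weaker as $\beta$ grows. Together with Lemma~\ref{scan}, it gives, for $Q=P_s$ or $P_s^*$,
\begin{equation}\label{onestep}
\var_s(Qg)\le(1-ct^{-\beta})\var_s(g)+Ct^{-\beta}e^{-t}\|g\|_\infty^2 .
\end{equation}
Put $\kappa=1/(1+\beta)$. Iterating \eqref{onestep} $j$ times with $t=j^\kappa$ yields the rate announced in the introduction:
\begin{equation}\label{rate}
\var_s(P_s^jg)\le Ce^{-cj^\kappa}\|g\|_\infty^2 .
\end{equation}
Let $S^R=S\1\{|S|\le R\}$. Splitting $S^R$ according to whether $|S|\le j$, and using (T), we obtain
\begin{equation}\label{rateS}
\|P_s^jS^R-\pi_sS^R\|_s\le C(1+j)^{-2}\qquad(s\in K,\ R\le\infty).
\end{equation}

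\begin{theorem}\label{main}
Assume {\rm(M1)--(M5)}, {\rm(SAEM1)}, {\rm(C)}, {\rm(T)} and {\rm(WP$_\beta$)}, and let $z_0$ have a density. Suppose that
\[
\beta\le1,\qquad\text{or}\qquad \beta>1\ \text{ and }\ \gamma_k=o\big(k^{-\beta/(1+\beta)}\big).
\]
Then, almost surely, some run never ends. Along this run, whose step sizes are again denoted by $\gamma_k$, the sequence $\ell(\theta_k)$ converges,
\[
\sum_k\gamma_k|\nabla\ell(\theta_{k-1})|^2<\infty,\qquad\text{and}\qquad d\big(\theta_k,\{\nabla\ell=0\}\big)\to0 .
\]
\end{theorem}

Of the other hypotheses of \citet{KMR}, the $m$-fold differentiability (SAEM2) and the bound on the critical values in (H1) have been dropped. Condition (C) is the remaining half of (H1), with the restart point inside the level set as in \citet{AMP}. Conditions (T) and (WP$_\beta$) replace (H2)--(H4). Section~\ref{sec:light} relates the two sets of conditions and treats a deterministic $z_0$. Section~\ref{sec:ratchet} shows that the step-size condition is sharp.

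\begin{proof}
We may assume that $\beta\ge1$. A nonincreasing square summable sequence is $o(k^{-1/2})$, so in both cases
\begin{equation}\label{tk}
t_k:=\gamma_1+\dots+\gamma_k=o(k^\kappa).
\end{equation}
Fix $a\in[1/2,1)$ such that $\gamma_k=O(k^{-a})$, and fix $\varepsilon\in(0,1/30]$. The freedom in these two choices is only needed in Section~\ref{sec:clt}.

Let $K$ be compact, let $K'\subset\Sr$ be a compact neighbourhood of $K$, and let $H\ge1$. The first five steps deal with a \emph{regular process}. By this we mean the recursion without restarts, where
\begin{itemize}
\item the step sizes are a shift of the original sequence, and are at most $1/2$;
\item the pair $(s_0,z_0)$ may be random, $s_0\in K$, and $z_0$ has a density at most $H\chi\1\{|S|\le H\}$.
\end{itemize}
Let $\tau$ be the first time that \eqref{sa} produces a point outside $K$. To define the process at all times, we skip any update that would leave $K'$. The constants below, and the meaning of ``$k$ large'', depend neither on the shift nor on the initial law. We use freely that $C^1$ functions on $\Sr$ are Lipschitz on $K'$. In particular, if $R\ge1$ and $|S(z)|\le R$, then $\log f_s(z)$ and $\log\pi_s(z)$ are $CR$-Lipschitz in $s\in K'$.

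\step{First step: a density bound.}
Fix $k$ large, and set $N=\lceil k^\varepsilon\rceil$ and $\delta=k^{-5}$. Let $U_0,U_1,\dots$ be uniform on $[0,1]^m$ and independent of each other and of the algorithm. Let $\Fr_j$ be generated by $(s_0,z_0)$, the random numbers of the first $j$ iterations and $U_0,\dots,U_j$. Write $\E_j=\E[\,\cdot\,|\Fr_j]$.

We define a \emph{shadow process} by $\tilde s_0=s_0+\delta U_0$ and $\tilde z_0=z_0$. The point $\tilde z_j$ is obtained from $\tilde z_{j-1}$ with the parameter $\tilde s_{j-1}$ and the random numbers of iteration $j$, and
\[
\tilde s_j=(1-\gamma_j)\tilde s_{j-1}+\gamma_jS(\tilde z_j)+\delta U_j .
\]
The shadow is killed if $|S(\tilde z_j)|>N$, or if $\tilde s_j$ or $\tilde s_j-\delta U_j$ is outside $K'$. We claim that, for $j\le k$ and $F\ge0$,
\begin{equation}\label{dens}
\E\big[F(\tilde s_j,\tilde z_j);\ \text{alive at time }j\big]\le k^C\sup_{s\in K'}\|F(s,\cdot)\|_s .
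\end{equation}

Consider the finite measure $\nu=f_s(z)\,ds\,dz$ on $K'\times\Z$. Let $g_j$ be the density of the surviving shadow with respect to $\nu$. Regularity gives $\|g_0\|_\infty\le C\delta^{-m}$. An iteration acts on densities through three positive linear maps, none of which increases mass.
\begin{itemize}
\item The simulation replaces $g(s,\cdot)$ by $P_s^*g(s,\cdot)$. It does not increase the supremum norm.
\item For fixed $z$, the map $s\mapsto s'=(1-\gamma_j)s+\gamma_jS(z)$ has Jacobian $(1-\gamma_j)^m$. The new density at $(s',z)$ is at most $(1-\gamma_j)^{-m}g(s,z)f_s(z)/f_{s'}(z)$. By Lemma~\ref{mono}, the supremum norm is multiplied by at most $e^{C\gamma_j}$.
\item Adding $\delta U_j$, on the set $\{|S|\le N\}$, multiplies the supremum norm by at most $e^{CN\delta}$.
\end{itemize}
Hence $\|g_j\|_\infty\le C\delta^{-m}e^{Ct_j}$. By interpolation between $L^1(\nu)$ and $L^\infty(\nu)$, the last two maps multiply the squared $L^2(\nu)$ norm by at most the same factors. Moreover, $\tilde s_j$ has Lebesgue density at most $\delta^{-m}$, so that $\pi_sg_j(s,\cdot)\le C\delta^{-m}$.

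Fix $1\le j\le k$ and apply \eqref{onestep} with $t=j^\kappa$. By \eqref{tk}, $e^{-t}\|g_i\|^2_\infty\le C\delta^{-2m}$ for $i\le j$. Therefore $x_i=\int g_i^2\,d\nu$ satisfies
\[
x_i\le\exp\big(C\gamma_i+CN\delta-cj^{\kappa-1}\big)\,x_{i-1}+C\delta^{-2m},\qquad 1\le i\le j .
\]
As the step sizes are nonincreasing,
\[
C(t_j-t_i)-cj^{\kappa-1}(j-i)\le\frac{j-i}{j}\,(Ct_j-cj^\kappa),
\]
and the right-hand side is bounded above by \eqref{tk}. Since $kN\delta\le1$, we get $x_j\le C(j+1)\delta^{-2m}$. The Cauchy--Schwarz inequality gives \eqref{dens}.

\step{Second step: the algorithm follows its shadow.}
Let $R\ge1$. An iteration with parameter $s\in K'$ is called \emph{$R$-bad} in two cases: if it starts in $\{|S|>R\}$, or if one of its moves proposes a point of $\{|S|>R\}$ that would be accepted for some $s'\in K'$ with $|s'-s|\le1/R$. Let $B_R(s,z)$ be the probability that an iteration from $z$ is $R$-bad. For such $s'$ and for $|S(z)|\le R$,
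\[
\pi_s(z)\min\{1,\pi_{s'}(z')/\pi_{s'}(z)\}\le C\sup_{u\in K'}\pi_u(z').
\]
Every move preserves $\pi_s$, so (T) gives
\begin{equation}\label{bad}
\omega(R):=\sup_{s\in K'}\pi_sB_R(s,\cdot)=O(R^{-p})\quad\text{for every }p .
\end{equation}
An iteration that is not $R$-bad stays in $\{|S|\le R\}$. Now run two iterations from the same point, with the same random numbers and with parameters $s,s'\in K'$ such that $|s-s'|\le1/R$. Then
\begin{equation}\label{couple}
\pr(\text{the first is not $R$-bad and the results differ})\le CR\,|s-s'| .
\end{equation}
Indeed, the first disagreement must then occur at a move between two points of $\{|S|\le R\}$. There the acceptance probabilities differ by at most $2R|\eta(s)-\eta(s')|$.

Let $E_j$ be the event that $z_i=\tilde z_i$ and $|S(z_i)|\le N$ for all $i\le j\wedge\tau$. The event $E_0$ is certain. On $E_j\cap\{\tau>j\}$, the shadow is alive at time $j$ and $|\tilde s_j-s_j|\le Ck^{-4}$. By \eqref{dens}, \eqref{bad} and \eqref{couple},
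\begin{equation}\label{agree}
\pr(E_k^c)\le k\big(k^C\omega(N)^{1/2}+CNk^{-4}\big)\le Ck^{-2}.
\end{equation}

\step{Third step: decomposition of the noise.}
We freeze the parameter over a short window, as in \citet{RR}. Put $k'=k-2N$ and $\sigma=\tilde s_{k'}$. Let $(z'_j)_{k'\le j\le k}$ start from $z_{k'}$ and use the random numbers of the algorithm, with the fixed parameter $\sigma$. Let $G_k\in\Fr_{k'}$ be the part of $E_{k'}\cap\{\tau>k'\}$ on which $\sum_{j<2N}P_\sigma^jB_N(\sigma,\cdot)(z_{k'})\le1/k$. By \eqref{dens}, \eqref{bad} and \eqref{agree},
\[
\pr(\{\tau>k'\}\setminus G_k)\le Ck^{-2}.
\]
On $G_k$, we have $|s_j-\sigma|\le CN^2k^{-a}\le1/N$ for as long as $|S(z_j)|$ remains at most $N$ in the window. Applying \eqref{couple} $2N$ times, we find
\begin{equation}\label{freeze}
\pr(z_k\ne z_k'\,|\,\Fr_{k'})\le CN^4k^{-a}\quad\text{on }G_k .
\end{equation}
Let $F_s(z)$ be measurable with $|F|\le k$. For $j\ge N$, \eqref{dens} and \eqref{rate} give
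\begin{equation}\label{equil}
\E\big[|P_\sigma^jF_\sigma(z_{k'})-\pi_\sigma F_\sigma|;G_k\big]\le k^Ce^{-cN^\kappa}\le Ck^{-3}.
\end{equation}
Together with \eqref{freeze}, this implies
\begin{equation}\label{equil2}
\E\big[|\E_{k'}F_\sigma(z_k)-\pi_\sigma F_\sigma|;G_k\big]\le CN^4k^{-a}\|F\|_\infty+Ck^{-3}.
\end{equation}

Set $\xi_k^0=(S^N(z_k)-\pi_\sigma S^N)\1_{G_k}$ and $\xi_k=\xi^0_k-\E_{k'}\xi_k^0$. When $k$ is not large, set $\xi_k=0$. Define $r_k$ by
\[
S(z_k)-\mu(s_{k-1})=\xi_k+r_k .
\]
Clearly $|\xi_k|\le4N$. We claim that
\begin{gather}
\|\xi_k\|_4\le C,\qquad\|\E_{k-j}\xi_k\|_2\le C(1+j)^{-2}\quad(0\le j\le k),\label{mixg}\\
\pr\big(\tau\ge k,\ |r_k|>Ck^{5\varepsilon-a}\big)\le Ck^{-2}.\label{rem}
\end{gather}
The bound on the fourth moment follows from \eqref{equil2} with $F=|S^N|^4$. Next, let $v_j=P_\sigma^jS^N-\pi_\sigma S^N$. For $j\le N$, \eqref{freeze} gives
\[
\|\E_{k-j}\xi_k\|_2\le\|\E_{k-j}\xi^0_k\|_2\le\|v_j(z'_{k-j})\1_{G_k}\|_2+CN^3k^{-1/4}.
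\]
The first term is at most $C(1+j)^{-2}$, by \eqref{equil} with $F=|v_j|^2$ and by \eqref{rateS}. The second is at most $CN^{-2}$. The left-hand side is nonincreasing in $j$ and vanishes for $j\ge2N$, so \eqref{mixg} holds for all $j$.

On $\{\tau\ge k\}\cap E_k\cap G_k$ we have
\[
r_k=\big(\pi_\sigma S^N-\mu(\sigma)\big)+\big(\mu(\sigma)-\mu(s_{k-1})\big)+\E_{k'}\xi_k^0 .
\]
These terms are bounded by $C/k$, by $CN^2k^{-a}$ and by $|v_{2N}(z_{k'})|+CN^5k^{-a}$, respectively. By \eqref{equil}, $\pr(G_k,\,|v_{2N}(z_{k'})|>1/k)\le Ck^{-2}$. This proves \eqref{rem}.

As in the theory of mixingales \citep{McL}, we now write
\begin{equation}\label{mart}
\xi_k=\sum_{j\ge0}X_{k,j},\qquad X_{k,j}=(\E_{k-j}-\E_{k-j-1})\xi_k,\qquad\|X_{k,j}\|_2\le C(1+j)^{-2},
\end{equation}
where $X_{k,j}=0$ for $j\ge\min(2N,k)$. For each $j$, $(X_{k,j})_k$ is a martingale difference sequence.

\step{Fourth step: the accumulated noise.}
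For a sequence $x$, let $y=\Ar x$ be given by $y_0=0$ and $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$. Put
\[
\Nr(y)=\sup_k|y_k|+\Big(\sum_k\gamma_k|y_{k-1}|^2\Big)^{1/2}.
\]
By convexity, $|y_k|^2\le(1-\gamma_k)|y_{k-1}|^2+\gamma_k|x_k|^2$. Summing, we get
\begin{equation}\label{N1}
\Nr(\Ar x)^2\le4\sum_k\gamma_k|x_k|^2 .
\end{equation}
If $x$ is a martingale difference sequence, then $\E|y_k|^2\le(1-\gamma_k)\E|y_{k-1}|^2+\gamma_k^2\E|x_k|^2$. In addition, with $m_k=\sum_{i\le k}\gamma_ix_i$, the difference $m_k-y_k$ is a convex combination of $m_0,\dots,m_{k-1}$. Doob's inequality therefore gives $\E\Nr(\Ar x)^2\le C\sum\gamma_k^2\E|x_k|^2$. Summing over $j$ in \eqref{mart}, we obtain
\begin{equation}\label{N2}
\E\,\Nr(\Ar\xi)^2\le C\sum_k\gamma_k^2 .
\end{equation}

Let $\zeta$ be the image under $\Ar$ of the sequence $\xi_k+r_k\1\{k\le\tau\}$. Take $k_1$ large. By \eqref{agree} and \eqref{rem}, outside an event of probability $C/k_1$,
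\[
\sum_{k\le\tau}\gamma_k|r_k|^2\le Ck_1^3\gamma_1+C\sum_k\gamma_kk^{-2/3}.
\]
The right-hand side is finite, and it tends to zero as the shift of the step sizes tends to infinity. By \eqref{N1} and \eqref{N2},
\begin{equation}\label{small}
\Nr(\zeta)<\infty\ \text{ a.s.},\qquad\Nr(\zeta)\to0\ \text{ in probability as the shift tends to infinity}.
\end{equation}
Finally, $\Ar$ maps finitely supported sequences to null sequences. Applying the same bounds to the tails of $\xi$ and $r$ thus shows that $\zeta_k\to0$ almost surely.

\step{Fifth step: increase of the likelihood.}
We recall the computation behind Lemma~2 of \citet{DLM}. Let $\Phi(s)=\D\phi(\hth(s))$ and $\mathsf H(s)=-\nabla^2_\theta L(s;\hth(s))\succeq0$. Differentiating $\Phi(s)^\top s=\nabla\psi(\hth(s))$ gives $\Phi^\top=\mathsf H\,\D\hth$. Hence $A:=\D\eta=\D\hth^\top\mathsf H\,\D\hth\succeq0$, and $|\Phi^\top v|^2\le C\langle v,Av\rangle$ on $K'$. By (M4), the function $G(s):=\nabla\ell(\hth(s))$ equals $\Phi(s)^\top h(s)$, so it is of class $C^1$.

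Let $u_0=s_0$ and $u_k=(1-\gamma_k)u_{k-1}+\gamma_k\mu(s_{k-1})$. For $k\le\tau$, the point produced by \eqref{sa} is $u_k+\zeta_k$. Suppose that $k\le\tau$ and that the segment $[u_{k-1},u_k]$ lies in $K'$. Then
\[
u_k=u_{k-1}+\gamma_k(h+d_k),\qquad h=h(u_{k-1}),\qquad|d_k|\le C|\zeta_{k-1}|,\qquad|u_k-u_{k-1}|\le C\gamma_k .
\]
Let $\bar A$ be the mean of $A$ over the segment. Jensen's inequality and the optimality of $\hth(u_k)$ give
\begin{align*}
w(u_{k-1})-w(u_k)&\ge L\big(\mu(u_{k-1});\hth(u_k)\big)-L\big(\mu(u_{k-1});\hth(u_{k-1})\big)\\
&\ge\langle\mu(u_{k-1})-u_k,\ \eta(u_k)-\eta(u_{k-1})\rangle
\ \ge\ \gamma_k\langle h,\bar A(h+d_k)\rangle-C\gamma_k^2 .
\end{align*}
Now $\langle h,\bar A(h+d_k)\rangle\ge\frac12\langle h,\bar Ah\rangle-C|d_k|^2$. As $\Phi$ is Lipschitz, $\langle h,\bar Ah\rangle\ge c|G(u_{k-1})|^2-C\gamma_k^2$. Therefore
\begin{equation}\label{descent}
w(u_k)\le w(u_{k-1})-c\gamma_k|G(u_{k-1})|^2+C\gamma_k|\zeta_{k-1}|^2+C\gamma_k^2 .
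\end{equation}

On $\{\tau=\infty\}$, this holds for all sufficiently large $k$, because $\zeta_k\to0$. By \eqref{small}, $w(u_k)$ converges and $\sum\gamma_k|G(u_{k-1})|^2<\infty$. The increments of $|G(u_k)|^3$ are bounded by $C\gamma_k(|G(u_{k-1})|^2+\gamma_k^2)$. So $|G(u_k)|$ converges, and the limit is zero since $\sum\gamma_k=\infty$. These properties pass to $s_k=u_k+\zeta_k$. Since $\theta_k$ stays in the compact set $\hth(K)$, the three conclusions of the theorem hold almost surely on $\{\tau=\infty\}$.

\step{Sixth step: the runs.}
Consider run $I$, and a time $j$ after which its step sizes are at most $1/2$. The point $z_j$ is $z_0$ plus one of finitely many sums of increments, each independent of $z_0$. So, on the event that the run has not ended, $z_j$ has a density $p$. Conditionally on this event, on $p(z_j)\le H\chi(z_j)$ and on $|S(z_j)|\le H$, the continuation is a regular process with $K=\mathcal K_I$, possibly for a larger $H$. Letting $H\to\infty$, we obtain the conclusions for every run that never ends.

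Now take $K=\{w\le M\}$ and $w(s_0)<M'<M$. The compact set $\{w\le M'\}$ lies in the interior of $K$. Suppose that $\Nr(\zeta)$ and $\sum\gamma_k^2$ are below a small constant. If $k\le\tau$ and $w(u_i)\le M'$ for all $i<k$, then the segments $[u_{i-1},u_i]$, $i\le k$, lie in $K$. Summing \eqref{descent} gives $w(u_k)\le M'$, whence $u_k+\zeta_k\in K$ and $\tau>k$. By induction, $\tau=\infty$.

For large $I$ we have $K\subset\mathcal K_I$, and run $I$ is regular conditionally on a fixed event for $z_0$ of probability at least $1/2$. By \eqref{small}, this run is infinite with probability at least $1/4$. The runs use independent random numbers, so one of them is infinite almost surely.
\end{proof}

\subsection{Limit distribution}\label{sec:clt}

\citet{KMR} conjectured asymptotic normality at rate $1/\sqrt k$, with a covariance satisfying $V_\alpha=\frac{2-\alpha}{\alpha}V_1$. For step sizes of order $k^{-a}$ with $a<1$, such as theirs, this rate is reached by the running mean $\bar\theta_k=k^{-1}\sum_{j\le k}\theta_j$, taken here along the last run. \citet{Fort} proves central limit theorems of this kind under pointwise bounds on the solution of the Poisson equation and regularity of this solution in the parameter. We need neither.

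Let $s^*$ be a zero of $h$, near which $h$ and $\hth$ are of class $C^2$. Assume that the eigenvalues of $\D h(s^*)$ have negative real parts. Write $\theta^*=\hth(s^*)$, $\pi=\pi_{s^*}$ and $P=P_{s^*}$. By \eqref{rateS}, the series $\hat S=\sum_{j\ge0}P^j(S-s^*)$ converges in $L^2(\pi)$. Put
\[
\Sigma=\pi\big(\hat S\hat S^\top-(P\hat S)(P\hat S)^\top\big),\qquad \Lambda=\D\hth(s^*)\,\D h(s^*)^{-1},\qquad V=\Lambda\Sigma\Lambda^\top .
\]
For the kernel $\Pi_\alpha$, we denote $V$ by $V_\alpha$.

\begin{theorem}\label{clt}
Under the assumptions of Theorem~\ref{main}, let $\gamma_k\sim\gamma k^{-a}$ with $\gamma>0$ and $1/2<a<1$.
\begin{enumerate}
\item[(i)] If $\Omega^*=\{s_k\to s^*\}$ has positive probability, then, conditionally on $\Omega^*$, $\sqrt k(\bar\theta_k-\theta^*)$ converges in law to the centered normal distribution with covariance $V$.
\item[(ii)] If $\hat q_i\ge0$ for all $i$, then
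\[
\frac{\alpha}{2-\alpha}\,V_1\preceq V_\alpha\preceq\frac{2-\alpha}{\alpha}\,V_1 .
\]
If $\alpha<1$ and $\hat q_i>0$ for all $i$, as for Gaussian proposals, both inequalities are strict in every direction $y$ with $y^\top V_1y>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the sixth step above, it is enough to prove (i) for a regular process, with $\Omega^*=\{\tau=\infty,\ s_k\to s^*\}$. Choose $\varepsilon$ such that $6\varepsilon<\min(a-1/2,\,1-a)$.

\step{First step: the noise.}
Following \citet{Fort}, we approximate $\Omega^*$ by adapted events. Let $A_k=\{\pr(\Omega^*|\Fr_k)>1/2\}$, so that $\1_{A_k}\to\1_{\Omega^*}$ almost surely. For bounded $F$, replace $A_k$ by $A_{k'}\cap G_k$ and use \eqref{equil2} and Scheff\'e's lemma. This gives
\begin{equation}\label{setwise}
\E[F(z_k);A_k]\to\pr(\Omega^*)\,\pi F .
\end{equation}

Fix $J$ and let $Y_k=J^{-1/2}\sum_{j=1}^J\xi_{k+j}$. Let $z^*$ start from $z_k$ at time $k$, with the same random numbers and the parameter $s^*$. Let $Y^*_k=J^{-1/2}\sum_{j=1}^J(S(z^*_{k+j})-s^*)$. By \eqref{couple} and \eqref{setwise}, the probability that $\Omega^*$ holds and that $z$ and $z^*$ separate within $J$ iterations has upper limit at most $J\omega(R)$, for every $R$. So it tends to zero. Since $r_k\to0$ on $\Omega^*$, it follows that $(Y_k-Y_k^*)\1_{A_k}\to0$ in probability.

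Write $\E_k[Y_k^*Y_k^{*\top}]=\Gamma_J(z_k)$. Replace $yy^\top$ by the bounded Lipschitz function $yy^\top\min(1,R^2/|y|^2)$, apply \eqref{setwise}, and let $R\to\infty$ using the fourth moments in \eqref{mixg}. We obtain
\[
\limsup_k\E\big[|\E_k[Y_kY_k^\top]-\Sigma|;A_k\big]\le\pi|\Gamma_J-\Sigma| .
\]
The right-hand side tends to zero as $J\to\infty$. Indeed, for a stationary chain, $\sqrt J\,Y^*_k$ differs from $\sum_j(\hat S(z^*_{k+j})-P\hat S(z^*_{k+j-1}))$ by a term bounded in $L^2$. This martingale has conditional second moment $\sum_{j<J}P^j\Psi$, where $\Psi=P(\hat S\hat S^\top)-(P\hat S)(P\hat S)^\top$, and $P^j\Psi\to\Sigma$ in $L^1(\pi)$ by \eqref{rate}. Note also that $\|\E_kY_k\|_2\le CJ^{-1/2}$ by \eqref{mixg}.

We can therefore choose times $k_{i+1}=k_i+J_i$, with $J_i\to\infty$ slowly and $J_i=O(\log i)$, such that the martingale differences
\[
M_i=\1_{A_{k_i}}\sum_{k_i<k\le k_{i+1}}(\xi_k-\E_{k_i}\xi_k)
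\]
satisfy $J_i^{-1}\E_{k_i}[M_iM_i^\top]\to\Sigma\1_{\Omega^*}$ in $L^1$. Lyapunov's condition holds because $\E|M_i|^4\le CJ_i^4$. By the martingale central limit theorem \citep[Corollary~3.1]{HH}, $k_l^{-1/2}\sum_{i<l}M_i$ converges stably to a centered normal law with covariance $\Sigma\1_{\Omega^*}$.

The omitted terms are $\E_{k_i}\xi_k=\sum_{j\ge k-k_i}X_{k,j}$. For each $j$, the indices $k$ involved have density zero. By \eqref{mart} and dominated convergence, the sum of these terms up to time $k$ is $o(\sqrt k)$ in $L^2$. An incomplete last block contributes $O(\log k)$ in $L^2$. Hence, conditionally on $\Omega^*$, $k^{-1/2}\sum_{j\le k}\xi_j$ is asymptotically normal with covariance $\Sigma$.

\step{Second step: averaging.}
This part follows \citet{PJ}. Since $k\gamma_k\to\infty$, a nonnegative sequence with $x_k\le(1-c\gamma_k)x_{k-1}+C\gamma_kk^{-p}$ is $O(k^{-p})$. In particular, the squared weights in $(\Ar x)_k$ sum to $O(k^{-a})$. By Azuma's inequality, each of the $2N$ terms $(\Ar X_{\cdot,j})_k$ exceeds $N^2k^{-a/2}$ in norm with probability at most $Ce^{-cN^2}$. With \eqref{rem}, this gives $\zeta_k=O(k^{3\varepsilon-a/2})$ almost surely.

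On $\Omega^*$, in a Euclidean norm adapted to $\D h(s^*)$, we eventually have
\[
|u_k-s^*|\le(1-c\gamma_k)|u_{k-1}-s^*|+C\gamma_k|\zeta_{k-1}| .
\]
Hence $s_k-s^*=O(k^{3\varepsilon-a/2})$. Now sum over $j\le k$ the identity
\[
\gamma_j^{-1}(s_j-s_{j-1})=\D h(s^*)(s_{j-1}-s^*)+\xi_j+r_j+O(|s_{j-1}-s^*|^2).
\]
By summation by parts, the left-hand side contributes $O(k^{3\varepsilon+a/2})$. The last two terms contribute $O(k^{1+6\varepsilon-a})$. Both are $o(\sqrt k)$. Expanding $\hth$ at $s^*$, we get
\[
\sqrt k(\bar\theta_k-\theta^*)=-\Lambda\,k^{-1/2}\sum_{j\le k}\xi_j+o(1)\quad\text{on }\Omega^*,
\]
which proves (i).

\step{Third step: comparison of the covariances.}
We work in $L^2(\pi)$ and use a telescoping device familiar from relaxation methods for linear systems \citep[see, e.g.,][]{XZ}. As an operator, $\Pi_\alpha=T_1\cdots T_n$, where $T_i=\Id-\alpha\Delta_i$ and $\Delta_i=\Id-\Pi_i$. Fix $y\in\R^d$, and put $g=y^\top\Lambda(S-s^*)$ and $u=\sum_j\Pi_\alpha^jg$. Then
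\[
v:=y^\top V_\alpha y=\|u\|^2-\|u-g\|^2=2\langle g,u\rangle-\|g\|^2 .
\]
Let $x_i=\alpha T_{i+1}\cdots T_nu$. Telescoping gives
\begin{equation}\label{tele}
g=\sum_i\Delta_ix_i,\qquad u=\alpha^{-1}x_i+\sum_{j>i}\Delta_jx_j\quad\text{for each }i .
\end{equation}
Define $u'$, $v'$ and $x'$ in the same way for another proportion $\alpha'$. By Lemma~\ref{scan}, the symmetric forms
\[
\mathsf a(x,x')=\sum_i\langle x_i,\Delta_ix_i'\rangle,\qquad \mathsf b(x,x')=\sum_i\langle x_i,\Delta_i\Pi_ix'_i\rangle
\]
are positive semidefinite. Insert \eqref{tele} in $\langle g,u\rangle=\sum_i\langle\Delta_ix'_i,u\rangle$ and in $\langle g,u'\rangle=\sum_i\langle\Delta_ix_i,u'\rangle$. Adding the results, we find
\[
\langle g,u+u'\rangle=\Big(\frac1\alpha+\frac1{\alpha'}\Big)\mathsf a(x,x')+\sum_{i\ne j}\langle\Delta_ix_i,\Delta_jx_j'\rangle .
\]
The last sum equals $\|g\|^2-\mathsf a(x,x')+\mathsf b(x,x')$. With $\varrho=(2-\alpha)/\alpha$ and $\varrho'=(2-\alpha')/\alpha'$, this reads
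\[
v+v'=(\varrho+\varrho')\,\mathsf a(x,x')+2\,\mathsf b(x,x').
\]
The choice $\alpha'=\alpha$ shows that $v=\varrho\,\mathsf a(x,x)+\mathsf b(x,x)$. Now take $\alpha'=1$ and put $\lambda=\varrho^{1/2}+\varrho^{-1/2}\ge2$. The Cauchy--Schwarz inequality yields
\begin{align*}
v+v'&\le\lambda\sqrt{\varrho\,\mathsf a(x,x)\,\mathsf a(x',x')}+2\sqrt{\mathsf b(x,x)\,\mathsf b(x',x')}\\
&\le\lambda\sqrt{vv'}-(\lambda-2)\sqrt{\mathsf b(x,x)\,\mathsf b(x',x')} .
\end{align*}
Thus $(\sqrt v-\sqrt{\varrho v'})(\sqrt v-\sqrt{v'/\varrho})\le0$, which is the double inequality. If the $\Pi_i$ are injective, $\mathsf b(x,x)=0$ forces $\Delta_ix_i=0$ for all $i$, hence $g=0$. The same holds for $x'$. So the inequality is strict when $\alpha<1$ and $g\ne0$.
\end{proof}

For $n=1$, part (ii) can be read off the known formula for the asymptotic variance of a lazy chain \citep[Lemma~7.2]{LR}. Theorem~\ref{clt} allows any $n$ and any dependence between the latent components.

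\section{Application to three classes of models}

We now check (WP$_\beta$) for light tails and for stretched exponential tails, and then build a model on which the algorithm fails. Two simple facts are used. By \eqref{dir}, the inequality in (WP$_\beta$) is preserved when the density is multiplied by a function bounded above and below. By the Efron--Stein inequality, it passes from one-dimensional densities to their product. In dimension one we use Hardy's inequality, as \citet{BCR} do for diffusions.

\begin{lemma}\label{hardy}
Let $n=1$, and let $\Z$ be a disjoint union of intervals $I_j$ of equal length, indexed by $\mathbb N$ or $\mathbb Z$. Suppose that $q_1(z'-z)\ge c$ for $z\in I_j$ and $z'\in I_j\cup I_{j+1}$, and that $cp_{|j|}\le\pi_s\le Cp_{|j|}$ on $I_j$. Then, for $J\ge1$,
\[
\var_s(g)\le C\,b_J\,\Er_s(g)+C\|g\|_\infty^2\sum_{j>J}p_j,\qquad
b_J=\max_{1\le j\le J}\Big(\sum_{i\ge j}p_i\Big)\sum_{0\le i<j}\frac1{p_i\wedge p_{i+1}} .
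\]
\end{lemma}

\begin{proof}
Let $g_j$ be the Lebesgue mean of $g$ on $I_j$. By \eqref{dir} and Jensen's inequality,
\[
\sum_jp_{|j|}\int_{I_j}(g-g_j)^2+\sum_j(p_{|j|}\wedge p_{|j+1|})(g_{j+1}-g_j)^2\le C\,\Er_s(g).
\]
The discrete Hardy inequality \citep{Mic} states that
\[
\sum_{1\le j\le J}p_j(g_j-g_0)^2\le4b_J\sum_{0\le j<J}(p_j\wedge p_{j+1})(g_{j+1}-g_j)^2,
\]
and likewise for negative indices. Since $b_J\ge1$, it remains to bound the variance by $\pi_s(g-g_0)^2$.
\end{proof}

\subsection{Posteriors with light tails}\label{sec:light}

\subsubsection{Model}
As in \citet{FMRR}, let $\chi$ be positive and continuous. The conditions on the sampler in \citet{KMR} are the following.
\begin{description}
\item[(H2)] Each $q_i$ is bounded away from zero near the origin.
\item[(H3)] There is an interval $\mathcal X\subset(0,\infty)$ with $q_*=\min_i\int_{\mathcal X}q_i>0$ and with the following property. Every sequence $|z^j|\to\infty$ has a subsequence along which, for some $i$, all $x\in\mathcal X$ and all $\theta$,
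\[
\frac{\pi(z^j;\theta)}{\pi(z^j-\operatorname{sign}(z^j_i)x\be_i;\theta)}\to0,\qquad
\frac{\pi(z^j+\operatorname{sign}(z^j_i)x\be_i;\theta)}{\pi(z^j;\theta)}\to0 .
\]
\end{description}

\subsubsection{Result}

\begin{proposition}\label{light}
Assume {\rm(H2)}, {\rm(H3)} and one of the following: {\rm(a)} $S$ is bounded; {\rm(b)} $\phi(\Theta)$ is open; {\rm(c)} the set $\{w\le M\}$ is compact for every finite $M$. Then {\rm(T)} and {\rm(WP$_0$)} hold. If each index has positive probability of coming first in the list, Theorem~\ref{main} also holds for every deterministic $z_0$.
\end{proposition}

The condition on the list is met by $\bar\Pi_\alpha$ for all $\alpha$, and by $\Pi_\alpha$ for $\alpha<1$.

\begin{proof}
\emph{First step: uniformity in the parameter.} Suppose that $\{w\le w(s)\}$ is compact. The function $F(x)=L(x;\hth(x))-L(x;\hth(s))$ is nonnegative and has gradient $\eta(x)-\eta(s)$. At a zero $x$ of $F$, we therefore have $\eta(x)=\eta(s)$ and $\psi(\hth(x))=\psi(\hth(s))$, so that $w(x)=w(s)$. The zero set is thus compact. For small $v$, the function $F(x)-\langle v,x\rangle$ has a local minimum near this set, at which $\eta(x)=\eta(s)+v$. Hence $\eta(s)$ is an interior point of $\phi(\Theta)$.

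In cases (b) and (c), for compact $K$, a neighbourhood of $\eta(K)$ therefore lies in the convex hull of finitely many points $\phi(\theta^l)$. This gives
\[
e^{c|S|}\sup_{s\in K}\pi_s\le C\sum_l\pi(\cdot;\theta^l),
\]
and (T) follows. The logarithms of the ratios in (H3) are affine in $\phi(\theta)$, so the limits in (H3) are uniform over $\hth(K)$. Both facts are immediate in case (a).

Each $\pi(\cdot;\theta)$ is bounded. Otherwise its maximizers over $[-j,j]^n$ would tend to infinity and contradict the first limit in (H3), because the shifted points stay in the same cube for large $j$. So $f_s(z)$ is bounded on $K\times\R^n$.

\step{Second step: the spectral gap.}
We argue as in \citet{FMRR}. Let $W_s=f_s^{-\rho}$ with $0<\rho<1$. A proposal with density ratio $r$ multiplies $W_s$, on average, by $r^{-\rho}$ if $r\ge1$, and by $1-r+r^{1-\rho}\le1+\rho$ otherwise. Hence $\Pi_{i,s}W_s\le(1+\rho)W_s$. By (H3) and dominated convergence along subsequences, there is a cube $\Br$ outside which
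\[
\min_i\Pi_{i,s}W_s\le(1+\rho)(1-q_*/2)W_s\quad\text{for all }s\in K .
\]
Suppose that each index comes first with probability at least $p_*>0$. For small $\rho$, we get
\begin{equation}\label{drift}
P_sW_s\le\lambda W_s\quad\text{outside }\Br,\qquad\lambda=(1+\rho)^n(1-p_*q_*/2)<1 .
\end{equation}

We apply this to the reversible kernel $\bar P=n^{-1}\sum_i\Pi_{i,s}$ and use the argument of \citet{BBCG}. From
$2g(z)g(z')\le g(z)^2W_s(z')/W_s(z)+g(z')^2W_s(z)/W_s(z')$
we obtain $\langle g,\bar Pg\rangle_s\le\pi_s(g^2\,\bar PW_s/W_s)$. Consequently,
\[
(1-\lambda)\,\pi_s(g^2\1_{\Br^c})\le\Er_s(g)+\pi_s(g^2\1_{\Br}).
\]
Subtract from $g$ its Lebesgue mean on $\Br$. The last term is then at most $C\Er_s(g)$. This follows from (H2), from the proof of Lemma~\ref{hardy} with finitely many intervals, and from the two facts stated before that lemma. Thus (WP$_0$) holds.

\step{Third step: deterministic initial points.}
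Only the sixth step of the proof of Theorem~\ref{main} changes. By Lemma~\ref{mono} and \eqref{drift} with $K=\mathcal K_I$, the process $W_{s_k}(z_k)$, set to zero when the run ends, contracts in conditional mean by the factor $\lambda$ while $z_k\notin\Br$. As $W_s$ is bounded away from zero, an infinite run visits $\Br$ infinitely often. At each visit, the next iteration accepts a move of any given index with probability bounded below. So every index is eventually accepted. On the event that this has happened by time $j$, the point $z_j$ has a density, and the earlier argument applies.

To bound the number of restarts, consider the following event. For $i=1,\dots,n$, iteration $i$ begins with an accepted move of index $i$. Moreover, all increments drawn in these iterations, and the values of their densities, are bounded by a fixed large constant. For large $I$, this event has probability bounded below. Conditionally on it, $z_n$ has a bounded density with bounded support, uniformly in $I$, and $|s_n-s_0|\le C\gamma_I$. The continuation is regular and starts near $s_0$, and we conclude as before.
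\end{proof}

The proof in \citet{KMR} uses that the ratios $\pi(\cdot;\theta)/\pi(\cdot;\theta_0)$ are bounded above and below. Under (C), the first step shows that $\phi(\Theta)$ has an interior point, so this property forces $S$ to be bounded. Case (a) therefore covers the models to which that proof applies. Cases (b) and (c) add unbounded statistics.

\subsection{Posteriors with stretched exponential tails}

\subsubsection{Model}
Let $0<b\le1$, and let $\lambda_1,\dots,\lambda_n$ be positive continuous functions on $\Sr$. Suppose that, uniformly for $s$ in compact sets,
\[
c\le\pi_s(z)\exp\Big(\sum_i\lambda_i(s)|z_i|^b\Big)\le C .
\]
No smoothness or monotonicity of the bounded factor is required. Condition (H3) fails for all these models, since the ratios in it are bounded away from zero. Condition (T) holds whenever $S$ grows at most polynomially.

\subsubsection{Result}

\begin{proposition}\label{stretched}
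Under {\rm(H2)}, these models satisfy {\rm(WP$_\beta$)} with $\beta=2/b-2$.
\end{proposition}

\begin{proof}
It is enough to treat $n=1$. Cut $\R$ into intervals of small length $l$, and apply Lemma~\ref{hardy} with $p_j=\exp(-\lambda_1(s)(lj)^b)$. Comparison with integrals gives $\sum_{i\ge j}p_i\le Cj^{1-b}p_j$ and $\sum_{i\le j}p_i^{-1}\le Cj^{1-b}p_j^{-1}$. Hence $b_J\le CJ^{2-2b}$, and we take $J=\lceil Ct^{1/b}\rceil$.
\end{proof}

For $b\ge2/3$, Theorem~\ref{main} thus asks nothing of the step sizes beyond (SAEM1). For $b<2/3$, it asks that $\gamma_k=o(k^{-(2-2b)/(2-b)})$.

\subsection{A model on which the algorithm fails}\label{sec:ratchet}

The next model works like a ratchet. While the latent variable waits in a mode, the parameter adapts to that mode and blocks the way back to the previous one. The construction is in the spirit of the transient adaptive Gibbs sampler of \citet{LR}. Here, however, the adaptation cannot be designed freely, since it is the SAEM update itself.

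\subsubsection{Model}
Fix $\beta>1$ and $\alpha\in(0,1]$, and let $\kappa=1/(1+\beta)$. Take $n=m=d=1$, $\Theta=\Sr=\R$ and
\[
f(z;\theta)=\exp\big(\theta S(z)-\theta^2/2\big)\chi(z),
\]
so that $\hth(s)=s$. For $j\ge0$, let $I_j=[j-\frac18,j+\frac18]$. We call $I_{2i}$ the \emph{well} and $I_{2i+1}$ the \emph{gate} of level $i$. Put
\[
v=\frac{\alpha\,4^{-\beta}}{16000},\qquad\epsilon_i=\frac1{20}\Big(\frac v{i+1}\Big)^\beta .
\]
Let $\chi$ equal $(2/3)^i$ on well $i$, $\epsilon_i(2/3)^i$ on gate $i$, and zero elsewhere. Let $S:\R\to[-1,1]$ be continuous and equal to $(-1)^i$ on well $i$ and on gate $i$. Up to a constant, $f$ is the complete likelihood when $z$ has density proportional to $\chi$ and a normal variable with mean $\theta-S(z)$ and variance one is observed to be zero. The proposal $q_1$ is uniform on $[-\frac32,\frac32]$, and $s_0\in[-1,1]\subset\mathcal K_0$.

\subsubsection{Result}

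\begin{theorem}\label{sharp}
This model satisfies {\rm(M1)--(M5)}, {\rm(C)}, {\rm(T)} and {\rm(WP$_\beta$)}. Its log-likelihood is smooth and strictly concave, with a unique critical point, which lies in $(-1,1)$. The step sizes $\gamma_k=k^{-\beta/(1+\beta)}$ satisfy {\rm(SAEM1)}. Yet, with the kernel $\Pi_\alpha=\bar\Pi_\alpha$ and any law of $z_0$ on $\Z$, there is no restart and
\[
\pr\big(\liminf_k\theta_k=-1\ \text{ and }\ \limsup_k\theta_k=1\big)>0 .
\]
\end{theorem}

\begin{proof}
\emph{First step: the assumptions.} We have $\ell(\theta)=-\theta^2/2+\log(c_+e^\theta+c_-e^{-\theta})$ with $c_\pm>0$. This gives (C) and the claims on $\ell$. Conditions (M1)--(M5) and (T) are clear. In Lemma~\ref{hardy}, take $p_{2i}=(2/3)^i$ and $p_{2i+1}=\epsilon_i(2/3)^i$. Then $b_J\le CJ^\beta$ and $\sum_{j>J}p_j\le Ce^{-cJ}$, which proves (WP$_\beta$). There is no restart because $s_k\in[-1,1]$.

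\step{Second step: a drift towards infinity.}
From any interval, each adjacent interval is proposed with probability $\alpha/12$, and no farther one can be reached. At level $i$, put $y=(-1)^is\in[-1,1]$. Define
\[
F(z,s)=2^{-i}(1-y/50)\ \text{ on well }i,\qquad F(z,s)=0.8\cdot2^{-i}\ \text{ on gate }i .
\]
An update \eqref{sa} with step size $\gamma$ lowers $F$ by $2^{-i}\gamma(1-y)/50$ in well $i$. In a gate it leaves $F$ unchanged.

Let $i=i_k$ be the level of $z_k$, and let $F_k=F(z_k,s_k)$. We claim that, if $i$ is large enough and $\epsilon_i\le\gamma_{k+1}/20$, then
\begin{equation}\label{ratchet}
\E_kF_{k+1}\le(1-\alpha\epsilon_i/400)F_k .
\end{equation}
From gate $i$, moves to both adjacent wells are always accepted, since $\epsilon_i\le\frac23e^{-2}$. The mean change of $F$ is at most $\frac\alpha{12}2^{-i}(1.02+0.51-1.6)$, which gives \eqref{ratchet}.

From well $i$, a move to gate $i$ is accepted with probability $\epsilon_i$, and it lowers $F$ by at least $0.18\cdot2^{-i}$. A move to gate $i-1$ is accepted with probability at most $\frac32\epsilon_{i-1}e^{-2y}\le1.6\,\epsilon_ie^{-2y}$, and it raises $F$ by at most $0.62\cdot2^{-i}$. The chain stays in the well with probability at least $5/6$. By convexity, $e^{-2y}\le0.14+4(1-y)$ on $[-1,1]$. Therefore
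\[
2^i(\E_kF_{k+1}-F_k)\le\frac{\alpha\epsilon_i}{12}\big(4(1-y)-0.04\big)-\frac{\gamma_{k+1}}{60}(1-y)\le-\frac{\alpha\epsilon_i}{300},
\]
and \eqref{ratchet} follows.

\step{Third step: escape.}
For a large $k_0$, let $T$ be the first time $k\ge k_0$ at which $i_k+1<v(k+1)^\kappa$. For $k_0\le k<T$, the level $i_k$ is large and $\epsilon_{i_k}\le\gamma_{k+1}/20$, so \eqref{ratchet} applies. Put $W_k=4^{vk^\kappa}F_k$, and note that $(k+1)^\kappa-k^\kappa\le\gamma_{k+1}$. There are two cases.
\begin{itemize}
\item If $i_k+1\le4v(k+1)^\kappa$, then $\alpha\epsilon_{i_k}/400\ge2v\gamma_{k+1}$, and so $\E_kW_{k+1}\le W_k$.
\item Otherwise, $\E_kW_{k+1}\le4^{v(k+1)^\kappa}F_k\le3\cdot4^{-v(k+1)^\kappa}$.
\end{itemize}
Since $W_T\ge1$ on $\{T<\infty\}$, optional stopping gives
\[
\pr(T<\infty\,|\,\Fr_{k_0})\le W_{k_0}+3\sum_{k>k_0}4^{-vk^\kappa}.
\]
With positive probability, the chain moves to the next interval at each of the first $k_0$ iterations. Then $i_{k_0}\ge(k_0-1)/2$, and the bound is below $1/2$ for large $k_0$. Hence $\pr(T=\infty)>0$.

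\step{Fourth step: oscillation.}
On $\{T=\infty\}$ we have $i_k\to\infty$, so the chain visits infinitely many wells of each parity. For $k_0\le k<T$, it leaves a well at iteration $k+1$ with probability at most $\epsilon_{i_k}(1+1.6e^2)/12\le\gamma_{k+1}/10$.

Fix $t>0$. At each such visit, the following happens with conditional probability at least $e^{-t-1}$: the chain remains in the well until either $T$ occurs or the step sizes used since the visit add up to $t$. In the latter case, $y\ge1-2e^{-t}$ at the end of the stay. By L\'evy's zero--one law, almost surely on $\{T=\infty\}$, the sequence $s_k$ comes within $2e^{-t}$ of both $1$ and $-1$ at arbitrarily late times. Letting $t\to\infty$ ends the proof.
\end{proof}

For $\beta=3/2$, the critical step sizes are $k^{-0.6}$, which is the order used in the experiments of \citet{KMR}.

\section{Conclusion}

Theorems~\ref{main} and~\ref{sharp} determine, on the stretched exponential scale, how much mixing the mini-batch MCMC-SAEM algorithm needs. Condition (WP$_\beta$) guarantees convergence for all step sizes satisfying (SAEM1) if and only if $\beta\le1$. For $\beta>1$, the requirement $\gamma_k=o(k^{-\beta/(1+\beta)})$ cannot be relaxed to $O(k^{-\beta/(1+\beta)})$. These thresholds do not depend on the mini-batch proportion. The limiting covariance does, and Theorem~\ref{clt} shows that, for Gaussian proposals, the conjectured formula always overestimates it.

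The results have some limits. Truncation is still used. The moment condition (T) is not a formal consequence of (H4) in \citet{KMR}, although it holds in every case of Proposition~\ref{light}. Finally, samplers that mix only polynomially are not covered. Theorem~\ref{sharp} shows that, for them and for general Robbins--Monro step sizes, a mixing rate cannot be enough. Some further structure is needed, such as the common drift function of \citet{DDA}.

\end{document}
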